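# Estimating the sum of extremal coefficients under mixing: a short proof and the exact range of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering compound extremes with the Sum of Extremal COefficients (SECO) relies on the consistency of a rank-based estimator. Boulin, Di Bernardino, Laloë and Toulemonde state this consistency for every intermediate number $k$ of extremes, under $\beta$-mixing and an oscillation condition with exponent $\theta_1$. Under the same conditions, we give a short elementary proof whenever $k$ is at least of order $n^{\gamma}$, where $\gamma=(1-2\theta_1)/(2-2\theta_1)$. For every other intermediate sequence, we construct a process that satisfies all the hypotheses and for which the estimator is inconsistent. The original statement is therefore false as printed, and our proof covers exactly the pairs $(\theta_1,k)$ for which it is true.

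**Keywords:** Consistency, Extremal coefficient, Extremes, Mixing, Ranks.

## Introduction

Heavy rain and strong wind often strike together, over wide areas and for several days in a row. To divide a territory into regions whose extremes are unrelated, one must therefore estimate extremal dependence between random vectors from serially dependent data. Boulin et al. (2023b) do this for Europe with the SECO metric of Boulin et al. (2023a), which they estimate from the $k$ largest of the $n$ observations of each variable.

**Considered statement.** The main theoretical result of Boulin et al. (2023b) is Proposition 2 in Appendix D of the November 2023 preprint. It asserts consistency whenever $k\to\infty$ and $k/n\to0$, under Conditions $\mathcal A$ and $\mathcal B$ recalled below. Its proof bounds the error by $n/k$ times quantities that are shown only to be $o_{\mathbb P}(1)$. This settles the case $k/n\to t>0$, but not the case $k/n\to0$. The gap cannot be closed for all $k$, because the assertion itself fails. We prove it when
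$$
\liminf_{n\to\infty}\frac{k}{n^{\gamma}}>0,\qquad \gamma=\frac{1-2\theta_1}{2-2\theta_1},\tag{1}
$$
and disprove it in all other cases. Since $\gamma<1/2$, every intermediate $k\ge\sqrt n$ is admissible, whatever the value of $\theta_1$.

**Related literature.** For independent observations, the estimator is covered by Drees and Huang (1998) and Einmahl, Krajina and Segers (2012). For time series, the closest work is that of Hsing (1991) and Resnick and Stărică (1998); see also Mikosch and Wintenberger (2016). These authors obtain laws of large numbers for exceedance counts by blocking, with a mixing condition adapted to the block length and a separate control of the exceedances inside a block. We take the idea of truncating block sums from this line of work. Passing from fixed thresholds to ranks by monotonicity is also standard (de Haan and Ferreira 2006, Chapter 7). Condition $\mathcal B$ is adapted from Berghaus, Bücher and Volgushev (2017, Condition 4.1). Our counterexample uses rare and very long runs of extremes, a device that Smith (1988) used to study the extremal index.

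**Proposed methodology.** We cut the sample into a *fixed* number $M$ of blocks. In each block, the multivariate exceedance count is at most the sum of the marginal counts, and Condition $\mathcal B$ makes the latter asymptotically deterministic. Each block thus contributes essentially at most a constant times $1/M$, and mixing, with no rate, gives a variance of order $1/M$. This replaces the coupling lemma, the uniform convergence of the empirical copula, the quantile process and the bound on ties used in the original argument. The counterexample takes more space, but it serves only to show that (1) cannot be weakened.

**Structure of the paper.** Section 1 fixes the notation and contains the whole consistency proof. Section 2 shows that (1) is necessary, and Section 3 concludes. The hypotheses are checked for the counterexample in Appendices A, B and C.

## 1. A consistent estimator for compound extreme events

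### 1.1 The dependence measure and its empirical counterpart

Let $(\mathbf Z_i)$ be a stationary sequence in $\mathbb R^q$, each term being distributed as $\mathbf Z$, with continuous margins $F^{(1)},\dots,F^{(q)}$. Write $U_i^{(j)}=F^{(j)}(Z_i^{(j)})$.

We follow the terminology of Boulin et al. (2023b). A normalising function is non-decreasing, right-continuous, and tends to $\pm\infty$ at $\pm\infty$. The vector $\mathbf Z$ is in the max-domain of attraction of an extreme value distribution $H$ when, for some vectors $\mathbf u_n$ of normalising functions,
$$
\mathbb P\Big\{\bigvee_{i=1}^n\mathbf Z_i\le\mathbf u_n(\mathbf x)\Big\}\longrightarrow H(\mathbf x),\tag{2}
$$
the stable tail dependence function of $H$ being
$$
L(\mathbf x)=\lim_{t\to0}t^{-1}\,\mathbb P\big\{U_1^{(j)}>1-tx^{(j)}\text{ for some }j\big\}.\tag{3}
$$
The consistency proof uses only (3), while the counterexample satisfies both (2) and (3).

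For a non-empty set $J\subset\{1,\dots,q\}$, the extremal coefficient and its estimator are
$$
\theta(J)=\lim_{t\to0}t^{-1}\,\mathbb P\Big\{\max_{j\in J}U_1^{(j)}>1-t\Big\},\qquad
\hat\theta(J)=\frac1k\,\#\Big\{i\le n:\max_{j\in J}R_i^{(j)}>n-k+\tfrac12\Big\}.
$$
Here $R_i^{(j)}$ is the rank of $Z_i^{(j)}$ among the first $n$ observations, with any convention for ties. If the subvectors $\mathbf Z^{(a)}$ and $\mathbf Z^{(b)}$ have index sets $J_a$ and $J_b$, of arbitrary sizes, then
$$
\mathrm{SECO}(\mathbf Z^{(a)},\mathbf Z^{(b)})=\theta(J_a)+\theta(J_b)-\theta(J_a\cup J_b).
$$
Replacing $\theta$ by $\hat\theta$ defines $\widehat{\mathrm{SECO}}$.

### 1.2 Consistent estimation of SECO

Let $\beta(h)$ be the $\beta$-mixing coefficient of $(\mathbf Z_i)$ at lag $h$, and let
$$
\alpha_n^{(j)}(u)=n^{-1/2}\sum_{i=1}^n\big(\mathbf 1\{U_i^{(j)}\le u\}-u\big).
$$
The two conditions of Boulin et al. (2023b) are as follows.

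**Condition $\mathcal A$.** For some sequence $m_n=o(n)$, we have $\beta(m_n)\to0$.

**Condition $\mathcal B$.** For some $\theta_1\in(0,1/2]$, every $\mu\in(0,\theta_1]$, every $\delta_n\to0$ and every component $j$,
$$
\sup_{|u-v|\le\delta_n}\frac{|\alpha_n^{(j)}(u)-\alpha_n^{(j)}(v)|}{\max\{|u-v|,1/n\}^{\mu}}=o_{\mathbb P}(1).
$$

Since $\beta$ is non-increasing, Condition $\mathcal A$ simply says that $\beta(h)\to0$. Condition $\mathcal B$ can hold only with $\theta_1<1/2$. Indeed, $\alpha_n^{(j)}$ has jumps of size at least $n^{-1/2}$, so the supremum is at least $1$ when $\mu=1/2$ and $\delta_n>0$.

**Proposition 1.** *Assume (3) and Conditions $\mathcal A$ and $\mathcal B$. If $k\to\infty$, $k/n\to0$ and (1) holds, then*
$$
\widehat{\mathrm{SECO}}(\mathbf Z^{(a)},\mathbf Z^{(b)})\xrightarrow[n\to\infty]{\mathbb P}\mathrm{SECO}(\mathbf Z^{(a)},\mathbf Z^{(b)}).
$$

**Proof.** It is enough to show that $\hat\theta(J)\to\theta(J)$ in probability for every $J$. We first count exceedances of deterministic thresholds. For $x>0$, put
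$$
E_j(x)=\{i\le n:U_i^{(j)}>1-kx/n\},\qquad S_J(x)=\frac1k\,\#\bigcup_{j\in J}E_j(x).
$$

**Lemma 1.** *Under the conditions of Proposition 1, $S_J(x)\to x\theta(J)$ in probability.*

*Proof.* Write $S=S_J(x)$ and $t=kx/n$. By the definition of $\theta(J)$, we have $\mathbb ES\to x\theta(J)$.

Fix an integer $M\geq1$ and let $r=\lfloor n/M\rfloor$. Let $Y^{(j)}=k^{-1}\#\{i\le r:U_i^{(j)}>1-t\}$. Since $t\to0$ and $rt\to\infty$, Condition $\mathcal B$ at sample size $r$, followed by (1), gives
$$
Y^{(j)}-\frac{rx}{n}=\frac{\sqrt r}{k}\big\{\alpha_r^{(j)}(1)-\alpha_r^{(j)}(1-t)\big\}
=o_{\mathbb P}\Big(\frac{n^{1/2-\theta_1}}{k^{1-\theta_1}}\Big)=o_{\mathbb P}(1).\tag{4}
$$
Hence $Y=\sum_{j\in J}Y^{(j)}$ tends in probability to $c=|J|x/M$. As $Y\geq0$ and $\mathbb EY\le c$, bounded convergence yields
$$
\mathbb E(Y-c)_+\le\mathbb E(c-Y)_+\longrightarrow0.
$$

Split the first $Mr$ indices into $M$ consecutive blocks of length $r$, and let $X_1,\dots,X_M$ be their contributions to $S$. These variables have the same law, and $0\le X_1\le Y$. Fewer than $M$ indices are left over, so $T=\sum_{\ell=1}^M\min(X_\ell,c)$ satisfies
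$$
\mathbb E|S-T|\le M\,\mathbb E(Y-c)_++M/k\longrightarrow0.
$$

Two terms $\xi,\eta$ of $T$ that come from distinct non-adjacent blocks are separated by at least $r$ time steps. Therefore
$$
\operatorname{Cov}(\xi,\eta)=\int_0^c\!\!\int_0^c\big[\mathbb P\{\xi>u,\eta>v\}-\mathbb P\{\xi>u\}\mathbb P\{\eta>v\}\big]\,du\,dv\le c^2\beta(r).
$$
There are at most $3M$ other ordered pairs, each with covariance at most $c^2$. Thus $\operatorname{Var}T\le3Mc^2+M^2c^2\beta(r)$, and Condition $\mathcal A$ gives
$$
\limsup_{n\to\infty}\mathbb E|S-\mathbb ES|\le c\sqrt{3M}=|J|\,x\sqrt{3/M}.
$$
Since $M$ is arbitrary, the lemma follows. $\square$

We return to ranks. Fix $\varepsilon\in(0,1)$. By Lemma 1 for singletons, with probability tending to one,
$$
\#E_j(1-\varepsilon)\le k\le\#E_j(1+\varepsilon)\qquad\text{for all }j.
$$
In component $j$, every observation indexed by $E_j(x)$ is strictly larger than every observation outside it. On the above event, indices in $E_j(1-\varepsilon)$ therefore have rank at least $n-k+1$, and indices outside $E_j(1+\varepsilon)$ have rank at most $n-k$. Taking unions over $j\in J$ gives
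$$
S_J(1-\varepsilon)\le\hat\theta(J)\le S_J(1+\varepsilon).
$$
By Lemma 1, the two bounds tend in probability to $(1-\varepsilon)\theta(J)$ and $(1+\varepsilon)\theta(J)$. Letting $\varepsilon\to0$ proves Proposition 1. $\blacksquare$

Condition $\mathcal B$ and restriction (1) were used only to obtain (4), which concerns one component at a time. Both may be dropped whenever $\operatorname{Var}Y^{(j)}\to0$. If $\beta_j$ denotes the mixing coefficient of the $j$th component alone, then
$$
\operatorname{Var}Y^{(j)}\le\frac n{k^2}\Big(t+2\sum_{h=1}^n\min\{t,\beta_j(h)\}\Big).
$$
Under (3) and Condition $\mathcal A$, consistency thus holds for every intermediate $k$ if each component is serially independent or $m$-dependent. If each component is geometrically mixing, it holds as soon as $k/\ln n\to\infty$.

## 2. Inconsistency with fewer extremes

**Proposition 2.** *Let $\theta_1\in(0,1/2)$, and let $k\to\infty$ with $k/n\to0$ be a sequence for which (1) fails. There is a stationary sequence $\mathbf Z_i=(Z_i^{(a)},Z_i^{(b)})$, with uniform margins and no ties, that satisfies (2), (3), Condition $\mathcal A$, and Condition $\mathcal B$ with this $\theta_1$, and for which*
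$$
\mathrm{SECO}=\tfrac12,\qquad\limsup_{n\to\infty}\mathbb P\big\{\widehat{\mathrm{SECO}}\le\tfrac14\big\}>0.
$$

Repeating each coordinate gives the same conclusion for subvectors of any sizes. We construct the process in Section 2.1 and prove the inconsistency in Section 2.2.

### 2.1 A process with rare long episodes

Since (1) fails, we can choose $n_1<n_2<\cdots$ such that $\kappa_s=k_{n_s}$ and $b_s=\kappa_s/(16n_s)$ satisfy
$$
\kappa_s\ge2^s,\qquad\kappa_s^{1-\theta_1}n_s^{\theta_1-1/2}\le2^{-s},\qquad b_1\le\tfrac1{16},\qquad b_{s+1}\le b_s/4.\tag{5}
$$
Consider the disjoint bands
$$
B_s=\{u\in(0,1):b_s<\min(u,1-u)\le2b_s\},\qquad s\ge1,
$$
and let $B_0$ be the rest of $(0,1)$. Their Lebesgue measures are $|B_s|=2b_s$ and $|B_0|\ge5/6$. For $s\ge0$, let $\lambda_s$ be the uniform law on $B_s$. It is invariant under $u\mapsto1-u$.

Put $p_s=2^{s+1}b_s\le2^{-s-1}$ and $w_s=2^{s+2}\kappa_s$. Take independent stationary Markov chains $(\epsilon_i^{(s)})_{i\in\mathbb Z}$, $s\ge1$, on $\{-1,0,1\}$. On each day $i$, chain $s$ is redrawn from the law $\pi_s=(p_s/2,\,1-p_s,\,p_s/2)$ with probability $1/w_s$, and otherwise keeps its value.

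Independently, draw i.i.d. labels $K_i$ with $\mathbb P\{K_i=s\}=2^{-s}$. If $K_i=s$ and $\epsilon_i^{(s)}\ne0$, day $i$ has *type* $s$ and *sign* $\epsilon_i^{(s)}$. Otherwise it has type $0$, and its sign is given by an independent fair coin. Given all these variables, draw the $V_i$ independently, with $V_i\sim\lambda_s$ on a day of type $s$. Finally, set
$$
\mathbf Z_i=\begin{cases}(V_i,\,V_i)&\text{if the sign is }+1,\\(V_i,\,1-V_i)&\text{if the sign is }-1.\end{cases}
$$

This sequence is stationary and almost surely has no ties within either component. Type $s$ has probability $|B_s|$, so $V_i$ is uniform on $(0,1)$. The sign of day $i$ is fair and independent of $V_i$. Hence (3) holds with
$$
L(x,y)=\tfrac12\max(x,y)+\tfrac12(x+y),\tag{6}
$$
and $\mathrm{SECO}=2-L(1,1)=1/2$. Conditions $\mathcal A$ and $\mathcal B$ and the convergence (2) are proved in Appendices A, B and C.

### 2.2 Behaviour of the estimator

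Take $n=n_s$ with $s$ large. Let $A_s$ be the event that, during days $1,\dots,n_s$, chain $s$ never equals $+1$ and equals $-1$ on some $w_s$ consecutive days.

On a given day, a redraw with non-zero outcome has probability $\rho_s=p_s/w_s=1/(32n_s)$. Also, $w_s/n_s=32p_s\to0$. The event $A_s$ occurs if the chain starts at $0$, its only non-zero redraw gives $-1$ and falls in the first half of the sample, and no redraw occurs during the next $w_s$ days. Summing over the day of that redraw gives
$$
\mathbb P(A_s)\ge(1-p_s)\big(\lfloor n_s/2\rfloor-1\big)\frac{\rho_s}2\Big(1-\frac1{w_s}\Big)^{w_s}(1-\rho_s)^{n_s}\longrightarrow\frac{e^{-33/32}}{128}>0.
$$

Now condition on a path of chain $s$ in $A_s$, and fix a run of $w_s$ days on which it equals $-1$. For either component, count the days of this run that have type $s$ and a value at least $1-2b_s$. This count is binomial with mean $2^{-s-1}w_s=2\kappa_s$. By Chebyshev's inequality, both counts are at least $\kappa_s$ with conditional probability at least $1-4/\kappa_s$.

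By inclusion–exclusion, $\kappa_s\widehat{\mathrm{SECO}}$ is the number of days that are among the $\kappa_s$ largest in both components. When both counts are at least $\kappa_s$, it is therefore at most
$$
Q=\#\{i\le n_s:\text{ day }i\text{ has sign }+1\text{ and }V_i\ge1-2b_s\}.
$$
On $A_s$, a day counted by $Q$ has either a type larger than $s$, or type $0$ and $V_i\ge1-b_s$. The conditional mean of $Q$ is thus at most
$$
n_s\Big(\sum_{s'>s}2b_{s'}+\frac{b_s}{|B_0|}\Big)\le2n_sb_s=\frac{\kappa_s}8.
$$
By Markov's inequality, $Q\le\kappa_s/4$ with conditional probability at least $1/2$. Consequently, at sample size $n_s$,
$$
\mathbb P\big\{\widehat{\mathrm{SECO}}\le\tfrac14\big\}\ge\Big(\frac12-\frac4{\kappa_s}\Big)\mathbb P(A_s),
$$
which has a positive lower limit. Together with the appendices, this proves Proposition 2. $\blacksquare$

Berghaus, Bücher and Volgushev (2017) use the open range $\mu\in(0,\theta_1)$, which allows $\theta_1=1/2$. The unrestricted statement also fails under that reading. Take $k=\lceil\ln n\rceil$ and impose (5) with $1/2-1/(s+2)$ in place of $\theta_1$. Then $\sum_s\kappa_s^{1-\mu}n_s^{\mu-1/2}<\infty$ for every $\mu<1/2$, and Appendix B applies to each such $\mu$.

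## 3. Conclusion and perspectives

Conditions $\mathcal A$ and $\mathcal B$ guarantee consistency of the empirical SECO, throughout the max-domain of attraction, if and only if the intermediate sequence $k$ satisfies (1). The proof separates the roles of the two conditions. Condition $\mathcal B$ controls the marginal counts, and Condition $\mathcal A$ transfers this control to the joint counts. Smaller values of $k$ require more information on serial dependence, but only on that of each component separately.

These results are asymptotic and hold in fixed dimension. They neither support nor contradict a particular choice of $k$ for a given dataset. Guarantees for a number of locations growing with $n$ would need quantitative versions of both conditions.

## Appendix A. Mixing of the counterexample

For a stationary Markov chain $(\xi_i)$ with kernel $P$ and invariant law $\pi$, one has $\beta(h)=\mathbb E\|P^h(\xi_0,\cdot)-\pi\|_{\mathrm{TV}}$, where the norm is the supremum over events (Davydov 1973). We apply this to the chain formed by all the $\epsilon_i^{(s)}$ and the independent variables drawn on day $i$. Both $\mathbf Z_i$ and the type of day $i$ are functions of its state.

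After $h$ steps, chain $s$ has law $\pi_s$ unless it has never been redrawn. Moreover, $\mathbb E[1-\pi_s(\epsilon_0^{(s)})]\le2p_s$. Total variation is subadditive over product measures, so for $h\geq1$,
$$
\beta(h)\le\sum_{s\ge1}2p_s(1-1/w_s)^h.
$$
Since $\sum_sp_s<\infty$, this tends to zero, and Condition $\mathcal A$ holds.

## Appendix B. Oscillations of the marginal empirical processes

By the symmetry of the $\lambda_s$, both component sequences have the law of $(V_i)$. It suffices to treat $\mu=\theta_1$, and we may assume $\delta_n\ge1/n$. For $I=(u,v]\subset(0,1]$, write
$$
N(I)=\#\{i\le n:V_i\in I\},\qquad\alpha_n(I)=n^{-1/2}\big(N(I)-n|I|\big).
$$
Let $\mathcal E$ be the $\sigma$-field generated by the chains. Given $\mathcal E$, the $V_i$ are independent, with laws $\lambda_0+\sum_s2^{-s}|\epsilon_i^{(s)}|(\lambda_s-\lambda_0)$.

**Conditional mean.** We have
$$
D_n(I):=\mathbb E[\alpha_n(I)\mid\mathcal E]=\sum_{s\ge1}W_{n,s}\{\lambda_s(I)-\lambda_0(I)\},\qquad W_{n,s}=\frac{2^{-s}}{\sqrt n}\sum_{i=1}^n\big(|\epsilon_i^{(s)}|-p_s\big).
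$$
The covariance of $|\epsilon_i^{(s)}|$ at lag $h$ is $p_s(1-p_s)(1-1/w_s)^h$. Hence $\mathbb EW_{n,s}^2\le2\cdot4^{-s}p_sw_s=16\,b_s\kappa_s$. Also, $|\lambda_s(I)-\lambda_0(I)|\le\min(1,|I|/b_s)$. It follows that
$$
\mathbb E\sup_{0<|I|\le\delta_n}\frac{|D_n(I)|}{|I|^\mu}\le4\sum_{s\ge1}\kappa_s^{1/2}b_s^{1/2-\mu}\min(1,\delta_n/b_s)^{1-\mu}\longrightarrow0.\tag{7}
$$
The limit holds by dominated convergence, since $\kappa_s^{1/2}b_s^{1/2-\mu}\le\kappa_s^{1-\mu}n_s^{\mu-1/2}$ is summable by (5).

**Dyadic intervals.** We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart 2013, Section 2.8). If $N$ is a sum of independent Bernoulli variables with $\mathbb EN=m$, then
$$
\mathbb P\{|N-m|>\sqrt{2my}+y\}\le2e^{-y},\qquad y>0.
$$
Fix $y_0\ge1$. Apply this inequality, given $\mathcal E$, to each of the $2^\ell$ dyadic intervals of length $2^{-\ell}$, with $y=\ell+y_0$. The bounds hold simultaneously for all $\ell\ge0$ outside an event of probability at most $\sum_\ell2^{\ell+1}e^{-\ell-y_0}\le8e^{-y_0}$.

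Here $m=n|I|+\sqrt n\,D_n(I)$, so
$$
\sqrt{2my}\le\sqrt{2n|I|y}+\sqrt n\,|D_n(I)|+y/2.
$$
Outside the exceptional event, every dyadic interval with $|I|=2^{-\ell}\ge1/(2n)$ thus satisfies
$$
|\alpha_n(I)|\le2|D_n(I)|+4(\ell+y_0)|I|^{1/2}.
$$
Since $\mu<1/2$ and $y_0$ is arbitrary, this bound and (7) give
$$
\Delta_n:=\max\Big\{\frac{|\alpha_n(I)|}{|I|^\mu}:I\text{ dyadic},\ \frac1{2n}\le|I|\le\delta_n\Big\}=o_{\mathbb P}(1).
$$

**Arbitrary intervals.** We finish with the classical dyadic decomposition. Let $\eta$ be the power of $2$ in $(1/(2n),1/n]$. An interval $I$ with $|I|\le\delta_n$ splits into dyadic intervals with lengths in $[\eta,|I|]$, at most two of each length, and at most two remaining pieces. Each remaining piece $I'$ lies in a dyadic interval $I''$ of length $\eta$. From $0\le N(I')\le N(I'')$ we get $|\alpha_n(I')|\le|\alpha_n(I'')|+n^{-1/2}$. Summing over the pieces,
$$
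|\alpha_n(I)|\le\frac{2\Delta_n|I|^\mu}{1-2^{-\mu}}+2\Delta_nn^{-\mu}+2n^{-1/2}.
$$
After division by $\max\{|I|,1/n\}^\mu$, the right-hand side is $o_{\mathbb P}(1)$ uniformly in $I$. This is Condition $\mathcal B$.

## Appendix C. Convergence of the maxima

Let $\omega=|B_0|$ and let $G$ be the distribution function of $\lambda_0$. For $-\omega n\le x\le0$, put
$$
u_n(x)=\max\{u\in[0,1]:G(u)\le1+x/(\omega n)\}.
$$
Extending $u_n$ with slope one on both sides gives a normalising function. Since $u_n\geq1$ on $[0,\infty)$, it suffices to check (2) at points $(x,y)$ with $x,y\le0$.

Given the types, the observations of type $0$ are i.i.d. For large $n$, each exceeds $(u_n(x),u_n(y))$ in at least one component with probability $L(|x|,|y|)/(\omega n)$, where $L$ is given by (6). The types form a mixing sequence by Appendix A, so the number $N_0$ of days of type $0$ satisfies $N_0/n\to\omega$ in probability. The probability of no exceedance on these days is therefore
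$$
\mathbb E\Big[\Big(1-\frac{L(|x|,|y|)}{\omega n}\Big)^{N_0}\Big]\longrightarrow e^{-L(|x|,|y|)}.
$$

It remains to show that the other days are negligible. For $h\le1/2$, the proportion of $(1-h,1)$ covered by the bands has its local maxima at the points $h=2b_s$, where it is at most $2/3$ by (5). Since $|B_0\cap(u_n(x),1)|=|x|/n$, both thresholds are at least $1-C/n$ for large $n$, with $C=3\max(|x|,|y|)$.

A day of type $s\ge1$ can then produce an exceedance only if $b_s<C/n$. Chain $s$ is non-zero on some day $i\le n$ with probability at most $p_s+np_s/w_s=p_s+nb_s/(2\kappa_s)$. The probability of any such exceedance is thus at most
$$
\sum_{s:\,b_s<C/n}\Big(p_s+\frac C{2\kappa_s}\Big),
$$
which tends to zero as the tail of a convergent series.

Hence (2) holds with $H(x,y)=\exp\{-L(x_-,y_-)\}$, where $x_-=\max(-x,0)$. This is an extreme value distribution with reversed exponential margins and stable tail dependence function (6).
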